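# Count cuts for matroidal knapsack polyhedra

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cuts obtained by branching on cardinalities for the intersection of a matroid with one knapsack constraint. A single branching gives an explicit family that strengthens the known configuration cuts. For every matroid and every knapsack, each valid inequality with integer coefficients and integer right-hand side β ≥ 1 is obtained at branching depth O(√β). On 0/1 points it also follows from the knapsack constraint and exp(π√(β/3) + O(log β)) rank inequalities. The order of the first bound and the leading constant in the exponent of the second are best possible. The cuts of depth d approximate the polyhedron within a factor 1 + O(1/d), and for paving matroids the worst-case factor is 1 + Θ(1/d²). None of these bounds depends on the number of elements or on the weights.

## 1 Problem statement and definitions

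Let M be the family of independent sets of a matroid on E, with rank function r. Let K = {I ⊆ E : a(I) ≤ b}, where the weights a_e are non-negative integers and b is a positive integer. As usual, x(A) is the sum of x_e over A, and χ^I is the characteristic vector of I. The matroidal knapsack system is L = M ∩ K. After deleting unusable elements, we assume that every singleton is in L.

Write P_M, P_K and P_L for the convex hulls of the three families. We use the relaxations

W = P_M ∩ P_K and V = {x ∈ P_M : ax ≤ b},

so that P_L ⊆ W ⊆ V. A flat is *cyclic* if it is a union of circuits, possibly empty. Let h be the largest number of strict inclusions in a chain of cyclic flats. Uniform matroids have h ≤ 1. Paving matroids, whose circuits all have at least r(E) elements, have h ≤ 2.

The main result of [1], its Theorem 2.5, gives six cuts that remove one fractional vertex of W when the instance contains a special configuration. They combine one rank inequality with cover inequalities. We replace them by a stronger inequality, and place that inequality in a family of cuts that needs no configuration. We then determine how much branching, and how many rank inequalities, are needed to reach all valid inequalities with a given right-hand side.

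The closest earlier work is the following.

- Fischer, Fischer and McCormick [9] describe matroid polytopes with linearized nested monomials by strengthened rank inequalities. Our inequalities (3) are of this type, with the knapsack conflicts added and the monomial variable eliminated.
- Hassin and Levin [11] fix the number of elements in each cost class and apply matroid intersection. Doron-Arad, Shachnai and Shmerler [7] extend their method, enumerating |E|(1/ε²)^{O(1/ε)} count vectors for accuracy ε. Integral class counts are also used in [8]. Lemma 2.3 is a polyhedral form of the exchange argument of [7, 11], with the parameter h added.
- The disjunctive approximations of Bienstock [3] and Pritchard [12] concern knapsacks without a matroid. Their number of terms grows with |E|.
- Our lower bounds use the paving matroids with which Doron-Arad, Kulik and Shachnai [6] proved oracle lower bounds. Counting infeasible vertices per leaf is a familiar way to bound branching trees [5].

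To our knowledge, the matching upper and lower bounds of Theorems 2.7 and 2.8 are new.

We use three standard facts [13, Chapters 40, 41 and 44].

**(F1)** P_M = {x ≥ 0 : x(A) ≤ r(A) for all A ⊆ E}. Every linear program over P_M has an optimal dual solution supported on a chain of flats. The rank inequalities tight at a point are spanned by those of a chain of tight sets.

**(F2)** The intersection of two matroid polytopes is integral.

**(F3)** If M₁ is a second matroid on E, with rank function r₁, and 0 ≤ y ≤ 1, then

{x ≥ 0 : x(A) ≤ (1−y)r(A) + y r₁(A) for all A} = (1−y)P_M + yP_{M₁}.

## 2 Valid inequalities for matroidal knapsack problems

**2.1** A *count tree* is a rooted binary tree in which each inner node carries a set U ⊆ E and an integer ρ. Its two branches impose x(U) ≤ ρ and x(U) ≥ ρ+1. We identify each leaf with the polyhedron defined by the constraints on its path.

An inequality is a *count cut of depth at most d* if some count tree of depth at most d makes it valid on the intersection of W with every leaf. Each 0/1 point lies in a leaf, so count cuts are valid for P_L. Let W_d be the set of points satisfying all count cuts of depth at most d. Depth always refers to a tree, not to rounds of a closure operation.

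The next assumption is the configuration of [1]. It is used only where it is mentioned.

**Assumption 2.2** (P, Q, S, T) is a partition of E. Put p = |P|, q = |Q|, t = |T|, k = r(P ∪ T) and R = P ∪ Q. We require:

- t ≥ 2, q ≥ 1 and p < k < p+t;
- r(R ∪ T) = k+q and P ∪ T ∈ K;
- for each e ∈ T, the set R ∪ {e} belongs to M and is a minimal set outside K.

Write y(x) = x(R) − |R| + 1. The cuts of [1] are deduced from 0 ≤ x ≤ 1, integrality, and the following inequalities, which are valid for W:

x(P ∪ T) ≤ k,  (1)

x_e + y(x) ≤ 1 for e ∈ T.  (2)

The first lemma rounds a point whose counts on a partition are integral.

**Lemma 2.3** Let E₀, …, E_m partition E, with empty parts allowed. Let x ∈ V have integral counts z_j = x(E_j). Let c ∈ ℝ^E, and let ω_j be the largest difference between two values of c on E_j. Then there are I ∈ L with |I ∩ E_j| = z_j for all j, and a set J of at most h+1 indices with z_j ≥ 1 for j ∈ J, such that

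cx ≤ c(I) + Σ_{j∈J} ω_j.

**Proof:** By (F2), the polytope F = {x′ ∈ P_M : x′(E_j) = z_j for all j} is integral. Let x* be a vertex of F ∩ V maximizing c. If x* is a vertex of F, we are done with J = ∅. Otherwise x* is interior to an edge [χ^I, χ^{I′}] of F, where we may suppose a(I) ≤ b. Then I ∈ L and

cx ≤ c(I) + |c(I′) − c(I)|.

Let ∅ = A₀ ⊂ A₁ ⊂ … ⊂ A_g be a chain spanning the rank inequalities tight at x*. Call the sets A_i \ A_{i−1} and E \ A_g *blocks*. Form a bipartite multigraph on the blocks and the classes E_j, in which each element of I △ I′ joins its block to its class.

A vector supported on I △ I′ with sum zero on every block and class preserves all constraints tight at x*. It is therefore parallel to the edge. Conversely, χ^{I′} − χ^I is such a vector. So the incidence matrix of the multigraph has a one-dimensional kernel, spanned by a vector with no zero entry. The edges must then form a single cycle, alternating between I \ I′ and I′ \ I.

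Let J index the classes on this cycle. Each of them loses one element and gains one, so |c(I′) − c(I)| ≤ Σ_{j∈J} ω_j.

The cycle visits |J| blocks. Let C_i be the closure of the union of the circuits contained in A_i. These sets are nested cyclic flats. Suppose that the cycle visits A_i \ A_{i−1}, and let e be the element of I′ \ I in this block.

- Since I ∩ A_i spans A_i, we have e ∈ C_i.
- Since I′ is independent and I′ ∩ A_{i−1} spans A_{i−1}, we have e ∉ C_{i−1}.

Thus at most h blocks other than E \ A_g are visited. □

Call ℓ ∈ ℤ₊^E a *β-labelling* if ℓ(I) ≤ β for all I ∈ L, where β ≥ 1 is an integer. Its classes are E_j = {e : ℓ_e = j}, and they are empty for j > β. For non-negative integers z_j,

x ∈ V and x(E_j) ≥ z_j for all j ≥ 1 imply Σ_j j z_j ≤ β.  (∗)

To see this, lower x until its counts equal z_j for j ≥ 1 and it vanishes on E₀, and apply Lemma 2.3.

The next lemma makes all these counts integral with few branchings.

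**Lemma 2.4** For every β-labelling there is a count tree of depth at most 20√β such that every x ∈ V lying in a leaf has x(E_j) integral for all j ≥ 1.

**Proof:** We describe the tree as a sequence of questions. A *doubling search* asks a question with parameter w = 1, 2, 4, … until the answer is yes, and then bisects. It returns a value w with answer yes such that either w = 1 or the answer at w−1 is no. It uses at most 2 + 2log₂w questions.

The tree works in phases, starting with j = 0. At the start of a phase, x(E₁), …, x(E_j) are fixed to integers z₁, …, z_j with Σ i z_i ≤ β.

1. Ask whether x(E_{j+1} ∪ … ∪ E_β) ≥ 1. On the other branch all remaining counts are zero, and we stop.
2. Search for u with the question "is x(E_{j+1} ∪ … ∪ E_{j+u}) ≥ 1?". For u ≥ β−j the answer is already known to be yes. We obtain u ≤ β−j such that x(E_{j+u}) ≥ 1 and x vanishes on the skipped classes.
3. Search for v with the question "is x(E_{j+u}) ≤ v?". Stop if the answer is no for some v ≥ β. Otherwise the search fixes x(E_{j+u}) = v. Stop if the fixed counts now have Σ i z_i > β.

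By (∗), the leaves created in step 3 miss V. If we have not stopped, the phase is *complete*, and we replace j by j+u. All leaves therefore have the required property.

Consider a path with m complete phases, whose outcomes are (u_i, v_i). The i-th class found has label j_i = u₁ + … + u_i ≥ i, and Σ j_i v_i ≤ β. Hence

Σ_i i v_i ≤ β and Σ_i (m+1−i) u_i ≤ β.

Suppose that positive numbers w_i satisfy Σ i w_i ≤ β. Applying 1 + ln ξ ≤ ξ to ξ = i w_i/√β gives

Σ_{i=1}^m (1 + ln w_i) ≤ √β + ln(β^{m/2}/m!) ≤ 2√β.

Phase i uses at most 5 + 2log₂u_i + 2log₂v_i ≤ 3(1 + ln u_i) + 3(1 + ln v_i) questions. So the complete phases use at most 12√β questions in total. The last phase uses at most 5 + 4log₂β ≤ 8√β. □

The third lemma is the parity argument of Doignon, Bell and Scarf [2], in the form that we need.

**Lemma 2.5** Let Z ⊂ ℤ^m be finite and contain every integral midpoint of two of its points. Suppose that Z meets at most N residue classes modulo 2. If a polytope D is disjoint from Z, then there are at most N inequalities valid for D such that every point of Z violates one of them.

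**Proof:** Take a smallest such family, say u^i z ≤ δ_i for i = 1, …, n. Consider the vectors γ for which each γ_i > δ_i is a value of u^i on Z, and every z ∈ Z has u^i z ≥ γ_i for some i. Such vectors exist and are finite in number. Choose a maximal one.

Fix i. Since n is smallest, some points of Z satisfy u^j z < γ_j for all j ≠ i. Since γ is maximal, one of these points, z^i, has u^i z^i = γ_i. For i ≠ j, the midpoint z of z^i and z^j has u^l z < γ_l for every l, so it is not in Z. Thus z¹, …, z^n are distinct modulo 2. □

The last lemma supplies the hard instances. For integers β and ν ≥ 2, let H be the family of sets of ν distinct positive integers with sum β+1, and suppose |H| ≥ 2. Put

E = {1, …, β+2−ν}, c_e = e, a_e = 2e−1, b = 2β+2−ν.

All members of H lie in E, and two distinct members share at most ν−2 elements. The subsets of E of size at most ν that are not in H form a paving matroid M [6, Lemma 2.2]. Its rank function is min(|A|, ν), except that members of H have rank ν−1. Every singleton is in L.

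**Lemma 2.6** In this instance:

(i) cx ≤ β is valid for P_L;

(ii) each X ∈ H belongs to K, has c(X) = β+1, and violates only the rank inequality of the set X;

(iii) the midpoint of the characteristic vectors of two distinct members of H lies in W.

**Proof:** For I ∈ L we have 2c(I) = a(I) + |I| ≤ 2β+2. Equality would force I ∈ H. This proves (i).

Each X ∈ H has a(X) = b. If |X ∩ A| > r(A), then A contains the circuit X and r(A) < ν, so A = X. This proves (ii).

For (iii), the midpoint lies in P_K and in the unit cube, and its coordinates sum to ν. Its sum on any member of H is at most (ν + ν−2)/2 = ν−1. So it lies in P_M. □

We can now state the main result.

**Theorem 2.7**

**(a)** Under Assumption 2.2, put r₁(A) = r((A \ T) ∪ R) − |R \ A|. The inequalities

x(A) + (r(A) − r₁(A)) y(x) ≤ r(A), A ⊆ E,  (3)

have depth at most one. Within P_M they describe the convex hull of the members of M that contain none of the sets R ∪ {e}, e ∈ T. The case A = P ∪ T is

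x(T) + (k−p+1) x(P) + (k−p) x(Q) ≤ p + (k−p)(p+q).  (4)

Together with (1), (2) and 0 ≤ x ≤ 1, inequality (4) implies every linear inequality valid for the 0/1 solutions of (1) and (2).

The remaining parts hold for every matroid and every knapsack.

**(b)** Let cx ≤ β be valid for P_L, with c integral and β a positive integer. Then it is a count cut of depth at most 20√β.

**(c)** For each such inequality there is a family of at most 2β³ exp(π√(β/3)) rank inequalities of M such that every X ∈ K satisfying them has c(X) ≤ β.

**(d)** For every positive integer s,

W_{20s} ⊆ (1 + min{3/s, (h+2)/s²}) P_L.

**Proof of (a):** The function r₁ is the rank function of the matroid

M₁ = {I : I ∩ T = ∅, I ∪ R ∈ M}.

We have r₁ ≤ r, and the elements of R are coloops of M₁.

Branch on x(R) ≤ |R|−1 or x(R) ≥ |R|. On the first branch y(x) ≤ 0, so (3) follows from the rank inequality of A. On the second, x = 1 on R and, by (2), x = 0 on T. Then y(x) = 1 and

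x(A) = x((A \ T) ∪ R) − |R \ A| ≤ r₁(A),

which is (3).

Let Y be the convex hull in the statement. The same argument shows that its vertices satisfy (3). Conversely, let x ∈ P_M satisfy (3), and put y = y(x) ≤ 1.

If y ≤ 0, then by (F2) x is a convex combination of independent sets with at most |R|−1 elements of R. So x ∈ Y.

If y > 0, then (F3) gives x = (1−y)v + yu with v ∈ P_M and u ∈ P_{M₁} ⊆ Y. For y = 1 we are done, so let y < 1. Every e ∈ R has x_e ≥ y and is a coloop of M₁. We may therefore raise u_e to 1 and lower v_e to compensate. After this change,

v(R) = (x(R) − y|R|)/(1−y) = |R|−1.

By the previous case v ∈ Y, and hence x ∈ Y.

This description used only that R is independent and disjoint from T. To prove the last assertion, apply it to the matroid whose only constraint is |I ∩ (P ∪ T)| ≤ k. It suffices to derive the inequalities (3) of that matroid. Elements outside P ∪ T only add upper bounds, so let A ⊆ P ∪ T. Then r₁(A) = |A ∩ P|.

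- If |A| ≤ k, then (3) is the sum of (2) over A ∩ T and of x_e ≤ 1 over A ∩ P.
- If |A| > k, then (3) is the sum of (4), of −x_e ≤ 0 over T \ A, and of y(x) − x_e ≤ 0 over P \ A. The last inequalities are sums of upper bounds.

**Proof of (b):** Since L is closed under subsets, we may replace the negative entries of c by zero. Then c is a β-labelling. In each leaf of the tree of Lemma 2.4, (∗) gives cx = Σ j x(E_j) ≤ β for all x ∈ V.

**Proof of (c):** Again take c ≥ 0. Let φ(x) = (x(E₁), …, x(E_β)) and D = φ(V). For 1 ≤ σ ≤ β put

Z_σ = {z ∈ ℤ₊^β : Σ j z_j = β+σ, and z_j = 0 for j < σ}.

By (∗), Z_σ is disjoint from D. It also contains its integral midpoints. If X is a minimal set with c(X) > β, then |X| ≤ β+1 and φ(χ^X) ∈ Z_σ for σ = c(X) − β.

Let N be the number of sets of distinct positive integers with sum at most β. For λ > 0,

N ≤ e^{λβ} ∏_{j≥1} (1 + e^{−λj}) ≤ exp(λβ + π²/(12λ)).

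Here we bounded the logarithm of the product by ∫₀^∞ ln(1+e^{−λξ}) dξ. The best λ gives N ≤ exp(π√(β/3)).

The residue of z ∈ Z_σ modulo 2 is determined by the set {j : z_j is odd}. This set has sum at most β+σ, and its elements lie between σ and β. If it is non-empty, deleting its largest element leaves a sum of at most β. So there are at most (β+1)N residues. By Lemma 2.5, at most β(β+1)N inequalities valid for D exclude all points of all the sets Z_σ.

Composed with φ, each of them becomes an inequality wx ≤ δ valid for V. By duality and (F1), it follows from ax ≤ b, x ≥ 0 and the rank inequalities of a chain of flats. From each chain keep the flats of rank 1, …, β. There is at most one of each rank, so we keep at most β²(β+1)N ≤ 2β³N flats in all.

Now let X ∈ K have c(X) > β. It suffices to treat a minimal such X. This set violates one of the inequalities wx ≤ δ, and hence a rank inequality in the corresponding chain. The violated flat has rank less than |X| ≤ β+1. Its rank is positive because M has no loops. So it is one of the flats that we kept.

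**Proof of (d):** Apart from non-negativity, P_L is described by inequalities cx ≤ 1 with c ≥ 0. Fix one. We use two s²-labellings. For each, Lemma 2.4 gives a tree of depth at most 20s. Given x ∈ V in a leaf, we lower x on E₀ until its count is ⌊x(E₀)⌋, and then apply Lemma 2.3.

First take ℓ_e = ⌊s²c_e⌋. The lowering reduces cx by at most 1/s², and every ω_j is at most 1/s². So cx ≤ 1 + (h+2)/s² in every leaf.

Next put γ_j = (1/s)(1+1/s)^{j−1} for j ≥ 1. Take ℓ_e = 0 if c_e < 1/s, and ℓ_e = j if γ_j ≤ c_e < γ_{j+1}. Since γ_j ≥ j/s², this is an s²-labelling. The lowering costs at most 1/s, and ω₀ ≤ 1/s. For j ≥ 1 we have ω_j ≤ γ_j/s. The set I of Lemma 2.3 meets every class indexed by J, so these last terms sum to at most c(I)/s ≤ 1/s. Hence cx ≤ 1 + 3/s in every leaf. □

Part (a) covers the cuts of [1], numbered (8)–(13) there. Cuts (8) and (9) read

x(P ∪ T) + (t−1)y(x) ≤ p+t−1 and x(P ∪ T) + y(x) ≤ k.

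Both hold for the 0/1 solutions of (1) and (2), because y(x) = 1 forces x(P ∪ T) = p. Cuts (10)–(12) are roundings of sums of (1), (2) and bounds. The formula of (13) is missing from the text available to us. According to [1] it is deduced from (8) and (9), and part (a) covers any inequality so deduced.

**Theorem 2.8** The following lower bounds hold already for paving matroids.

**(a)** For every sufficiently large β, some instance has a valid integral inequality with right-hand side β for which any family as in Theorem 2.7(c) has at least exp(π√(β/3) − O(log β)) members. The same inequality has depth at least 2.6√β.

**(b)** For every d ≥ 0, some instance has W_d ⊄ (1 + 1/(5(d+2)²)) P_L.

**Proof:** (a) The number of partitions of β+1 into distinct parts is Θ(β^{−3/4} exp(π√(β/3))) [10]. Each has O(√β) parts. So for some ν the instance of Lemma 2.6 has

|H| ≥ exp(π√(β/3) − O(log β)).

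By Lemma 2.6(ii), the rank inequality of every member of H is needed. By (iii), a tree proving cx ≤ β must put the members of H in different leaves. Its depth is at least log₂|H|, and π/(√3 ln 2) > 2.6.

(b) Take m = d+2, ν = 2m and β = 4m²+m−1. For each i = 0, …, m−1 choose either {4i+1, 4i+4} or {4i+2, 4i+3}, and take the union. This gives 2^m members of H, closed under complementation in {1, …, 4m}. Let x̄ equal 1/2 on {1, …, 4m} and 0 elsewhere.

Let ux ≤ δ have depth at most d. At least 2^{m−1} > 2^d of the chosen sets X have u(X) ≥ ux̄. Two of them lie in the same leaf. Their midpoint lies in that leaf and in W, so ux̄ ≤ δ. Thus x̄ ∈ W_d. Finally, cx̄ = β+1 and β < 5m². □

For each fixed bound h ≥ 2, the worst-case error at depth d is therefore Θ(1/d²). For arbitrary matroids we have shown only that its order lies between 1/d² and 1/d.

## 3 Facets for P_L

Example 3.1 of [1] obtains a facet when p = q = 1, k = t and T ∪ Q ∈ K. The next result treats all values of p, q and k under the corresponding knapsack hypothesis. Put P_L^S = {x ∈ P_L : x_e = 0 for e ∈ S}.

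**Proposition 3.1** Suppose that Assumption 2.2 holds and that (R \ {i}) ∪ T ∈ K for every i ∈ R. Then P_L^S consists of the points of P_M that vanish on S and satisfy (3). Moreover, (4) defines a facet of P_L^S if and only if the restriction of M to P ∪ T is connected.

**Proof:** A subset of R ∪ T now lies in K exactly when it contains no set R ∪ {e} with e ∈ T. So the description follows from Theorem 2.7(a).

Inequality (4) reads x(P ∪ T) + (k−p)y(x) ≤ k. The elements of Q are coloops in the restriction of M to R ∪ T. With B denoting a basis of P ∪ T, the tight feasible subsets of R ∪ T are therefore:

- R;
- B ∪ (Q \ {i}), where P ⊆ B and i ∈ Q;
- B ∪ Q, where |P \ B| = 1.

Let αx = α₀ be an equation on ℝ^{R∪T} satisfied by all of them. The second type shows that α is constant on Q. Subtracting a multiple of the equation of (4), we may suppose that α = 0 on Q. Then α(B) = α₀ whenever |P \ B| ≤ 1.

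Fix a basis B₀ ⊇ P. Single exchanges show that α is constant on each fundamental circuit of B₀. If the restriction is connected, these circuits link all its elements, so α equals a constant λ on P ∪ T. The sets B₀ and R give λk = α₀ = λp. Hence λ = α₀ = 0, and (4) defines a facet.

Otherwise, split P ∪ T into non-empty separators X₁ and X₂, of ranks k₁, k₂ > 0. Choose μ so that k₂x(X₁) − k₁x(X₂) − μy(x) vanishes at χ^R. This function vanishes at all the other tight sets as well. It is not a multiple of the equation of (4), since k₂ and −k₁ have opposite signs. So (4) does not define a facet. □

The next example shows that no bounded amount of rounding can replace (4). It uses the point-shrinking method of Chvátal, Cook and Hartmann [4].

**Example 3.2** Let P = S = ∅, Q = {q₀}, k ≥ 2 and t = k². Give the elements of T weight 1, and put a_{q₀} = b = t. Let M impose only |I ∩ T| ≤ k. Then (4) is

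x(T) + k x_{q₀} ≤ k.

The point x⁰ equal to 1/k on T and 1−1/k on q₀ lies in W. It gives the left-hand side the value 2k−1.

Put θ = k/(k+1). We claim that the j-th Chvátal–Gomory closure of W contains the box 0 ≤ x ≤ θ^j x⁰. This holds for j = 0. For the inductive step, let u and δ be integral with ux < δ+1 on the j-th closure, and let u⁺ be the positive part of u. Then u⁺x ≤ δ is valid for P_L, and θ^j u⁺x⁰ < δ+1.

- If δ ≥ k, then θ^{j+1}u⁺x⁰ < θ(δ+1) ≤ δ.
- If δ < k, then u⁺ has fewer than k non-zero entries on T. Its support is independent, so u⁺x ≤ δ is valid for P_K and holds at x⁰.

In both cases the next box satisfies ux ≤ δ, which proves the claim.

After j rounds the ratio between the relaxed and the integer optimum is thus at least (2−1/k)θ^j. For fixed j this tends to 2 as k grows. Inequality (4) needs at least k ln(3/2) rounds, although it has depth one.

## 4 Separation for P_L

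The validity of (3) requires less than Assumption 2.2. We may take any non-empty R ∈ L and put T = {e ∉ R : R ∪ {e} ∉ K}.

Let x ∈ W. A violation of (3) requires y(x) > 0. In that case a most violated inequality for R is found in polynomial time by minimizing the submodular function

A ↦ (1 − y(x)) r(A) + y(x) r₁(A) − x(A).

If y(x) > 0, then R contains no element with x_e = 0. We may also add to R any element with x_e = 1. The enlarged set R′ has x(R′) > |R′|−1, so it belongs to both M and K. The value y(x) is unchanged, and r₁ does not increase. Hence, if x has f fractional coordinates, at most 2^f submodular minimizations separate (3) exactly over all R and A. The separation procedures in [1] are heuristic.

The proofs of Theorem 2.7(b)–(d) use only V, so they need no description of P_K. The best right-hand side that a given tree yields for a given direction is found by solving one linear program over V for each leaf. We do not claim a polynomial separation algorithm for W_d.
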